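\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\nuc}{\nu_{\rm cyclic}}

\title{A sharp overlap threshold for recovering minimal cyclic models with random coefficients from paired comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Departures from a merit--based ranking can be described by cycles on three items, called triads. A minimal model is a description that uses as few triads as possible. Exact recovery of minimal models has so far been studied for triads with no pair of items in common. This paper determines how much overlap can be tolerated. We consider $K$ items, an arbitrary fixed set of triads, and independent random coefficients with bounded densities. The overlap of the set is the largest average number of triads per covered pair among its subsets. For normal errors and a fixed signal--to--noise ratio, we show that the worst--case number of comparisons per pair needed at overlap at most $2-\delta$ is $\exp\{\Theta(\log K+1/\delta)\}$, uniformly over $K^{-2}\le\delta\le1$. It is thus polynomial in $K$ at any fixed overlap below two, and reaches $\exp\{\Theta(K^2)\}$ as the overlap approaches two, although the model remains identifiable. For each fixed $\delta>0$ we also give a procedure that finds a minimal model in polynomial time from polynomially many comparisons, with no restriction on the number of triads. It rests on a structural theorem: at overlap at most $2-\delta$, the coefficients of every overfitted triad model satisfy an integer relation of length $O(\delta^{-2})$.
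\end{abstract}

\section{Introduction}

Paired comparison data (PCD) are usually summarized by one merit per item. Merits cannot express cyclic preferences, and when such preferences are detected the next question is which items generate them. This paper studies when that question can be answered, and at what cost in data and computation.

Consider $K\ge6$ items, each pair of which is compared $m$ times. The outcomes satisfy
\begin{equation}\label{model}
Y_{ijk}=\nu_{ij}+\epsilon_{ijk},\qquad 1\le i<j\le K,\quad k=1,\ldots,m,
\end{equation}
where the errors are IID with mean zero and variance $\sigma^2$. The vector $\nu=(\nu_{ij})$ is the preference profile. With a triad $t=\{i,j,k\}$, $i<j<k$, associate the vector $c_t$ whose entries are $1$ at $(i,j)$ and $(j,k)$, $-1$ at $(i,k)$, and $0$ elsewhere. Every profile can be written as
\begin{equation}\label{decomp}
\nu=B\mu+\nuc,\qquad \nuc=\sum_{t\in S}\gamma_tc_t,
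\end{equation}
where $(B\mu)_{ij}=\mu_i-\mu_j$ and $S$ is a set of triads. The columns of $B$ are orthogonal to every $c_t$, and the $c_t$ span a space of dimension $\binom{K-1}{2}$ (Jiang et al., 2011; Saari, 2014). Since there are $\binom K3$ triads, $\nuc$ has many representations.

Singh and Davidov (2024) called a representation with the fewest triads a \emph{minimal model} and posed the problem of recovering one from PCD. Their forward tick--based selection (FTBS) builds candidate models from the zero pattern of $\nuc$, which they record in a tick--table. Their large--sample theory is for fixed $K$. It asserts that the selected model spans $\nuc$ in general, and that selection is exact when no two triads of the minimal model share a pair. Exact recovery of overlapping triads, and the dependence on $K$, were left open.

Other work approaches the problem from three directions. First, within the literature on PCD, Singh and Davidov (2026) test for the presence of a cyclic component and Okahara et al. (2026) estimate it by Bayesian methods. Neither aims at a minimal model. Second, Hoppe and Schaub (2023) show that selecting cycles to represent flows on a graph is NP--hard and propose heuristics. Bresler et al. (2024, 2025) find the thresholds for recovering a \emph{random} set of triples from the pairs it covers; there, recovery ends at $K^{3/2+o(1)}$ triples. Third, there is the general theory of sparse recovery. Conditions guaranteeing that all $s$--sparse representations are unique fail here at $s=2$, because the four triads on any four items are linearly dependent. Probabilistic guarantees for coherent dictionaries typically randomize at least part of the support (Kuppinger et al., 2010). Closest in spirit to our procedure are verification decoders, which exploit coincidences among generic measurements (Luby and Mitzenmacher, 2005; Sarvotham et al., 2006), and regression by integer relation detection (Gamarnik et al., 2021). Both rely on a random design.

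Here the design is fixed and the set $S$ is arbitrary. Only the coefficients are random, as in smoothed analysis (Spielman and Teng, 2004). We measure overlap by a number $\omega(S)$, which equals one when no pair is shared, and show that its critical value is two. The contributions are the following.

\begin{enumerate}
\item We prove that if $\omega(S)\le2-\delta$, then the coefficients of any triad model strictly containing the true one satisfy an integer relation of length $O(\delta^{-2})$. The bound depends neither on $K$ nor on the size of either model (Theorem \ref{thm:contrast}).

\item We give a backward selection procedure based on these relations. If $\omega(S)\le2-\delta$ and the coefficients are independent with bounded densities, it finds a minimal model using $K^{O(\delta^{-2})}$ operations and comparisons (Theorem \ref{thm:bcbs}). The set $S$ may contain order $K^2$ triads.

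\item Under the same conditions, with normal errors and $K^{-2}\le\delta\le1$, we show that the minimax number of comparisons per pair is $\exp\{\Theta(\log K+1/\delta)\}$ (Theorem \ref{thm:main}). In particular, no procedure, however slow, succeeds with polynomially many comparisons on all sets with $\omega(S)<2$.
\end{enumerate}

Section \ref{sec:structure} introduces overlap and the structural theorem. Section \ref{sec:selection} treats model selection, and Section \ref{sec:discussion} discusses limitations and open questions. All proofs are in the Appendix.

\section{Overlap, minimal models and contrasts}\label{sec:structure}

For a set $T$ of triads, $E(T)$ is the set of pairs contained in at least one of them, $C_T$ is the matrix with columns $c_t$, $t\in T$, and $\spn(T)$ is its column space. We identify a triad with its vector when speaking of linear independence or of membership in a subspace. Throughout, $W=\spn(S)$ and $\|\cdot\|$ is the Euclidean norm.

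\subsection{Overlap and random coefficients}

\begin{definition}
The \emph{overlap} of a nonempty set $S$ of triads is
\[
\omega(S)=\max_{\emptyset\ne T\subseteq S}\frac{3|T|}{|E(T)|},
\]
and $\omega(\emptyset)=1$.
\end{definition}

The ratio is the average number of triads of $T$ containing a pair of $E(T)$. Triads with no common pairs have overlap one, and there can be order $K^2$ of them. A set of triads that all contain one given pair has overlap below $3/2$, whatever its size. Thus a bound on $\omega(S)$ does not limit the number of triads through an individual pair.

We always take $0<\delta\le1$. Since $(3+\delta)(2-\delta)\le6$, the condition $\omega(S)\le2-\delta$ implies
\begin{equation}\label{expand}
2|E(T)|\ge(3+\delta)|T|\qquad\text{for all }T\subseteq S.
\end{equation}
Note also that $\omega(S)<2$ implies $\omega(S)\le2-K^{-2}$, because $|E(T)|\le K^2$.

\begin{assumption}\label{ass}
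In \eqref{decomp}, $\mu$ and $S$ are fixed. The coefficients $\gamma_t$, $t\in S$, are independent of each other and of the errors, and each has a density bounded by $1/\tau$.
\end{assumption}

For instance, the coefficients may be arbitrary numbers perturbed by independent uniform variables on $[0,\tau]$. Their distributions need not be equal or known. The assumption quantifies the view of Singh and Davidov (2024) that exact cancellations among coefficients are exceptional. All probabilities below are over both coefficients and errors.

\begin{proposition}\label{prop:target}
Suppose that $\omega(S)<2$ and Assumption \ref{ass} holds. Then $S$ is linearly independent and, with probability one, the minimal models for $\nuc$ are exactly the sets of triads that form a basis of $W$.
\end{proposition}

Finding a minimal model is therefore equivalent to finding $W$. When the minimal model is unique, it is $S$. The next example shows that the zero pattern of $\nuc$ does not determine $W$, even at overlap one.

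\begin{example}\label{ex:oct}
Consider the eight triads having one item from each of $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. They are the faces of an octahedron. Change signs so that their vectors sum to zero, which is their only linear dependence. The faces split into two classes, $S^+$ and $S^-$, each consisting of four triads that cover the same twelve pairs once. The models $S=S^+$ and $S=S^-$ have the same tick--table.

Let $S=S^+$, and fit the seven faces other than some $t\in S^+$. The population coefficients are $\gamma_u-\gamma_t$ for $u\in S^+\setminus\{t\}$ and $-\gamma_t$ for $u\in S^-$. Almost surely none is zero, so no single triad can be pruned. What reveals the overfitting is that four of the coefficients are \emph{equal}.
\end{example}

\begin{remark}\label{rem:np}
Some assumption on the coefficients is needed. If all four coefficients in Example \ref{ex:oct} equal one, then both $S^+$ and $S^-$ are minimal. Hence the uniqueness assertion for pair--disjoint triads in Theorem 2.1 of Singh and Davidov (2024) requires such an assumption; we do not use that theorem.

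There is a computational obstacle as well. It is NP--complete to decide whether the edges of a tripartite graph can be partitioned into triangles (Colbourn, 1984). One may assume that each vertex has equally many neighbors in the other two parts, as otherwise no partition exists. Directing a unit flow cyclically between the parts then gives a purely cyclic profile. If there are $3s$ edges, this profile has a model with $s$ triads exactly when a partition exists, and it never has a smaller one. Thus, for arbitrary coefficients, finding a minimal model is NP--hard even without noise and at overlap one.
\end{remark}

\subsection{Short contrasts in overfitted models}

The equalities in Example \ref{ex:oct} are an instance of a general phenomenon.

\begin{theorem}\label{thm:contrast}
Suppose that $\omega(S)\le2-\delta$, and let $L\ge156/\delta^2$. Let $U$ be any linearly independent set of triads with $\spn(U)\supsetneq W$. Then there is an integer vector $b\perp W$ such that
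\[
0<\sum_{u\in U}|b^\top c_u|\le L\qquad\text{and}\qquad\|b\|_1\le L^2K^2.
\]
\end{theorem}

To interpret Theorem \ref{thm:contrast}, write $\nuc=C_U\gamma_U$ and put $w=C_U^\top b$. Then $w^\top\gamma_U=b^\top\nuc=0$. So the coefficients of an overfitted model satisfy a nontrivial integer relation with at most $L$ terms, which can be found by enumeration. We call $w$ a \emph{contrast}, without requiring that its entries sum to zero. The bound on $\|b\|_1$ ensures that this contrast can be estimated accurately, however ill--conditioned $C_U$ may be.

\section{Model selection}\label{sec:selection}

Let $\widehat\nu$ be the vector of sample means, and let $\widehat\nu_{\rm cyclic}$ be its projection on the span of all triads. Fix $\alpha\in(0,1)$ and put $\eta=K\sigma\sqrt{2/(\alpha m)}$. We treat $\sigma$ as known, but any known upper bound may take its place. Since $\mathbb E\|\widehat\nu-\nu\|^2\le K^2\sigma^2/m$, Markov's inequality gives
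\begin{equation}\label{noise}
\mathbb P(\|\widehat\nu-\nu\|>\eta)\le\alpha/2.
\end{equation}

\subsection{Backward contrast--based selection}

Ordinary backward elimination looks for a single coefficient that vanishes. The following procedure, which we call backward contrast--based selection (BCBS), looks for a short contrast that vanishes. It then discards every triad incompatible with that contrast. It depends on an integer $L$, and we put $H=L^2K^2$. Triads and integer vectors are searched in a fixed order.

\medskip
\noindent\textbf{Algorithm BCBS}
\begin{enumerate}
\item Let $F$ be the set of all triads.
\item Choose a basis $U\subseteq F$ of $\spn(F)$ greedily.
\item For each nonzero $w\in\mathbb Z^U$ with $\|w\|_1\le L$, compute $b_w=C_U(C_U^\top C_U)^{-1}w$. Call $w$ \emph{admissible} if $\|b_w\|\le H$ and $b_w^\top c_t$ is an integer for all $t\in F$.
\item If no admissible $w$ satisfies $|b_w^\top\widehat\nu|\le H\eta$, return $U$. Otherwise take the first that does, delete from $F$ all $t$ with $b_w^\top c_t\ne0$, and go to Step 2.
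\end{enumerate}

The statistic $b_w^\top\widehat\nu$ is the contrast $w$ applied to the least squares coefficients of the model $U$. Its standard error is $\sigma\|b_w\|/\sqrt m$.

\begin{theorem}\label{thm:bcbs}
Given $\widehat\nu$, BCBS uses $K^{O(L)}$ arithmetic operations. Suppose that $\omega(S)\le2-\delta$, Assumption \ref{ass} holds, $L\ge156/\delta^2$, and
\[
m\ge128L^4K^{4L+10}\,\frac{\sigma^2}{\alpha^3\tau^2}.
\]
Then BCBS returns a minimal model with probability at least $1-\alpha$.
\end{theorem}

For fixed $\delta$, both the running time and the sample size in Theorem \ref{thm:bcbs} are polynomial in $K$. The procedure does not need to know the number of triads.

\begin{remark}
The proof uses the data only through \eqref{noise}, which gives two extensions. First, let the comparison graph be incomplete but contain $E(S)$, with at least $m$ comparisons on each edge, and start BCBS from the triangles of that graph. Each $b_w$ then involves only observed pairs and is still orthogonal to $B\mu$, so Theorem \ref{thm:bcbs} holds unchanged. Second, let the outcomes be binary with log--odds $\nu_{ij}$, where $|\nu_{ij}|\le M$ for a known $M$. The empirical log--odds, truncated to $[-M,M]$, are Lipschitz functions of the sample proportions. Theorem \ref{thm:bcbs} therefore holds with $\sigma$ replaced by a constant depending on $M$.
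\end{remark}

\subsection{The number of comparisons required}

We now set computation aside. Let $\widehat U$ be a set of triads of least cardinality such that
\[
\dist\big(\widehat\nu_{\rm cyclic},\spn(\widehat U)\big)\le\eta.
\]
This is the smallest model that passes a lack--of--fit test. It does not depend on $\delta$ or $\tau$.

\begin{theorem}\label{thm:subset}
Suppose that $\omega(S)\le2-\delta$, Assumption \ref{ass} holds, and
\[
m\ge K^{90}e^{580/\delta}\,\frac{\sigma^2}{\alpha^3\tau^2}.
\]
Then $\widehat U$ is a minimal model with probability at least $1-\alpha$.
\end{theorem}

The constants have not been optimized. What matters is that the power of $K$ is free of $\delta$, so that overlap enters only through the factor $e^{O(1/\delta)}$. The next example explains why such a factor appears.

\begin{example}\label{ex:sum}
Write $c_{(i,j,k)}$ for the unit flow along $i\to j\to k\to i$. For any fourth item $v$,
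\begin{equation}\label{tetra}
c_{(i,j,k)}=c_{(v,i,j)}+c_{(v,j,k)}+c_{(v,k,i)}.
\end{equation}
Fix $i,j,k$ and, for each of $n$ further items $v$, put two of the three triads on the right into $S$. The overlap tends to two as $n$ grows. The three pairs at $v$ are fitted equally well by any choice of two triads, and by \eqref{tetra} the fits differ by multiples of $c_{(i,j,k)}$. A single noisy number must therefore separate $3^n$ models.
\end{example}

Linking many copies of this example gives the first part of the following lower bound.

\begin{theorem}\label{thm:lower}
Suppose that the errors are normal and $\mu=0$.
\begin{itemize}
\item[(i)] Let $k$ be an integer with $1\le k\le K/4$, and let $n=k^2$. Let the coefficients be IID uniform on $[-3\tau,-\tau]\cup[\tau,3\tau]$. For every procedure there is a set $S$ with $\omega(S)\le2-1/(8k^2)$ for which the probability of returning a minimal model is at most
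\[
(7/8)^n(2n+2)^{6k}\big(1+5n\tau\sqrt m/\sigma\big).
\]
\item[(ii)] Let the coefficients be IID $\mathcal N(0,\tau^2)$. For every procedure there is a set $S$ with $\omega(S)=1$ for which this probability is at most $(1+3m\tau^2/\sigma^2)^{1/2}/\lfloor K/3\rfloor$.
\end{itemize}
\end{theorem}

In part (i) the coefficients are bounded away from zero, and $W$ is identifiable by Proposition \ref{prop:target}. The difficulty comes from the overlap.

To combine the bounds, take normal errors and $\sigma=\tau=1$. Let $m^*(K,\delta)$ be the least $m$ for which some procedure returns a minimal model with probability at least $2/3$, for every $\mu$, every $S$ with $\omega(S)\le2-\delta$, and all coefficient distributions satisfying Assumption \ref{ass}.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ and $K_0$ such that, for all $K\ge K_0$ and $K^{-2}\le\delta\le1$,
\[
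c_1\Big(\log K+\frac1\delta\Big)\le\log m^*(K,\delta)\le c_2\Big(\log K+\frac1\delta\Big).
\]
\end{theorem}

Thus polynomially many comparisons suffice for all sets of overlap at most $2-\delta_K$ if and only if $1/\delta_K=O(\log K)$. For the class of all sets of overlap less than two, the required number is $\exp\{\Theta(K^2)\}$.

\section{Discussion}\label{sec:discussion}

With independent random coefficients, minimal cyclic models can be recovered well beyond the case of pair--disjoint triads. Any fixed overlap below two permits recovery with polynomial data and time, and the number two cannot be increased. The information that makes this possible lies in relations among fitted coefficients, which a zero pattern does not record.

The results have three limitations. First, the threshold concerns the worst case at a given overlap, and particular sets with larger overlap may be easy to recover. Second, our exponents are large. Theorem \ref{thm:bcbs} establishes polynomial complexity, but it gives no guarantee at the sample sizes of a typical sports league. Contrasts of length two or three may be a useful addition to the pruning step of FTBS, although we have not studied them numerically. Third, our guarantee for BCBS requires $K^{O(\delta^{-2})}$ comparisons, whereas exhaustive search requires $K^{O(1)}e^{O(1/\delta)}$. Whether an efficient procedure attains the latter bound is open. So is the case of an incomplete comparison graph that omits some pairs of $E(S)$.

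\appendix
\section{Proofs}

We begin with three lemmas. The coordinate vector of a pair $e$ is denoted by $1_e$, and the $e$th entry of $c_t$ by $c_t(e)$.

\begin{lemma}\label{lem:count}
Let $y\ne0$ be a linear combination of the triads in $D$ with all coefficients nonzero. If $y$ is supported on a set $A$ of pairs, then $3|D|\ge2|E(D)\setminus A|+3$.
\end{lemma}

\begin{proof}
Since $y$ vanishes outside $A$, each pair of $E(D)\setminus A$ lies in at least two triads of $D$. Since $B^\top y=0$, no item belongs to exactly one pair in the support of $y$. That support therefore contains a cycle, and so has at least three pairs. Each of them is in $A$ and lies in a triad of $D$. Finally, there are $3|D|$ incidences between pairs and triads of $D$.
\end{proof}

The next lemma supplies an integer left inverse with short rows. Its first step is the unique--neighbor argument for expander codes (Sipser and Spielman, 1996). Its last step is a form of the inequality used by Berinde et al. (2008) for expander matrices, applied here to the lengths of the rows.

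\begin{lemma}\label{lem:dual}
Let $A$ be a set of pairs, $R$ a set of triads and $\beta>0$. Suppose that $2|E(T)\setminus A|\ge(3+\beta)|T|$ for all $T\subseteq R$. Give each pair $e\in E(R)\setminus A$ a positive integer weight $d_e$, and put $\|a\|_d=\sum_ed_e|a(e)|$. Then there are integer vectors $a_t$, $t\in R$, supported on $E(R)\setminus A$, such that
\[
a_t^\top c_u=\mathbb I(t=u)\quad(t,u\in R),\qquad
\sum_{t\in R}\|a_t\|_d\le\frac1\beta\sum_{e\in E(R)\setminus A}d_e.
\]
\end{lemma}

\begin{proof}
For nonempty $T\subseteq R$, some pair outside $A$ lies in exactly one triad of $T$, since otherwise $2|E(T)\setminus A|\le3|T|$. Removing such triads one at a time exhibits a triangular $|R|\times|R|$ submatrix of $C_R$ with diagonal entries $\pm1$ and rows in $E(R)\setminus A$. Its inverse is an integer matrix. Hence integer vectors with the required supports and inner products exist. Choose each $a_t$ to have the least possible norm, $N_t=\|a_t\|_d$.

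If $e\notin A$ is a pair of $t$, then
\[
c_t(e)\Big(1_e-\sum_{u\in R\setminus\{t\}}c_u(e)a_u\Big)
\]
is another candidate for $a_t$. So $N_t\le d_e+\sum_{u\supset e,\,u\ne t}N_u$, and therefore
\[
2\max_{t\supset e}N_t-\sum_{t\supset e}N_t\le d_e\qquad\text{for all }e\in E(R)\setminus A,
\]
where $t$ ranges over $R$. Sum over $e$ and put $T_\lambda=\{t\in R:N_t>\lambda\}$. Then
\[
\sum_{e\in E(R)\setminus A}d_e
\ge\int_0^\infty\big(2|E(T_\lambda)\setminus A|-3|T_\lambda|\big)\,d\lambda
\ge\beta\int_0^\infty|T_\lambda|\,d\lambda=\beta\sum_{t\in R}N_t.\qedhere
\]
\end{proof}

The third lemma shows that adding $q$ dimensions to the true model disturbs only $O(q/\delta)$ of its triads. Parts (i) and (ii) follow the familiar device of enlarging a set until its complement expands. Part (iii) uses the geometry of triads.

\begin{lemma}\label{lem:local}
Suppose that $\omega(S)\le2-\delta$. Let $Q$ be a set of triads disjoint from $S$ such that $S\cup Q$ is linearly independent, and let $Q\subseteq Y\subseteq S\cup Q$. Then $S\cup Q$ has a partition into sets $X\supseteq Y$ and $R$ such that:
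\begin{itemize}
\item[(i)] $|X|\le13|Y|/\delta$;
\item[(ii)] there are integer vectors $a'_t$, $t\in R$, vanishing on $E(X)$, with $(a'_t)^\top c_u=\mathbb I(t=u)$ for $t,u\in R$ and $\sum_{t\in R}\|a'_t\|_1\le K^2/\delta$;
\item[(iii)] every triad in $\spn(S\cup Q)$ lies in $\spn(X)$ or in $\spn(R)$.
\end{itemize}
\end{lemma}

\begin{proof}
Among the sets with $Y\subseteq X\subseteq S\cup Q$, choose one that minimizes
\[
\psi(X)=2|E(X)|-(3+\delta/2)|X\setminus Y|,
\]
and let $R=(S\cup Q)\setminus X$. Since $X\setminus Y\subseteq S$, \eqref{expand} gives
\[
(\delta/2)|X\setminus Y|\le\psi(X)\le\psi(Y)\le6|Y|,
\]
which proves (i). For $T\subseteq R$, the inequality $\psi(X\cup T)\ge\psi(X)$ reads
\begin{equation}\label{relative}
2|E(T)\setminus E(X)|\ge(3+\delta/2)|T|.
\end{equation}
Lemma \ref{lem:dual} with $A=E(X)$, $\beta=\delta/2$ and unit weights now gives (ii).

For (iii), suppose that $c_u=x+y$ with $0\ne x\in\spn(X)$ and $0\ne y\in\spn(R)$. By independence, $u\notin R$. Let $T\ne\emptyset$ consist of the triads of $R$ with nonzero coefficients in $y$. Apply Lemma \ref{lem:count} to $x=c_u-y$, with $D=T\cup\{u\}$ and $A=E(X)$. It gives $3|T|+3\ge2|E(T)\setminus E(X)|+3$, contradicting \eqref{relative}.
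\end{proof}

\subsection*{Proof of Proposition \ref{prop:target}}

Independence follows from \eqref{expand} and Lemma \ref{lem:dual} with $A=\emptyset$. Thus $\nuc$ has a density on $W$. If $V$ is spanned by triads and does not contain $W$, then $V\cap W$ is a proper subspace of $W$, so $\mathbb P(\nuc\in V)=0$. There are finitely many such $V$. Almost surely, then, a set $U$ of triads represents $\nuc$ if and only if $\spn(U)\supseteq W$. The smallest such sets are the bases of $W$, and $S$ is one of them. \qed

\subsection*{Proof of Theorem \ref{thm:contrast}}

Choose $Q\subseteq U$ that completes $S$ to a basis of $\spn(U)$, and let $q=|Q|\ge1$. Apply Lemma \ref{lem:local} with $Y=Q$. Put $r=|X|\le13q/\delta$ and $T=X\setminus Q$, so that $S=T\cup R$.

By part (iii), $U$ splits into a basis $U_1$ of $\spn(X)$ and a basis $U_0$ of $\spn(R)$. In particular $|U_1|=r$. Also $E(U_1)=E(X)$, because both are the set of coordinates that do not vanish identically on $\spn(X)$. For $e\in E(X)$, let $d_e\ge1$ be the number of triads of $U_1$ containing $e$. Then $\sum_ed_e=3r$.

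Lemma \ref{lem:dual}, applied to $T$ with $A=\emptyset$, $\beta=\delta$ and these weights, gives integer vectors $a_t$ with $\sum_{t\in T}\|a_t\|_d\le3r/\delta$. Define
\[
g_e=1_e-\sum_{t\in T}c_t(e)a_t,\qquad e\in E(X).
\]
Then $g_e^\top x$ is the $e$th coordinate of $Px=x-\sum_{t\in T}(a_t^\top x)c_t$. The kernel of $P$ is $\spn(T)$, so every $g_e$ is orthogonal to $\spn(T)$. Moreover, $P$ maps $\spn(X)$ onto a $q$--dimensional space supported on $E(X)$. Hence at least $q$ of the $g_e$ are not orthogonal to $\spn(X)$. On the other hand,
\[
\sum_{e\in E(X)}\|g_e\|_d\le3r+3\sum_{t\in T}\|a_t\|_d\le\frac{12r}\delta\le\frac{156q}{\delta^2}\le Lq.
\]
So one of those $q$ vectors, say $g$, has $\|g\|_d\le L$. By the choice of weights,
\begin{equation}\label{gshort}
\|g\|_1\le L\qquad\text{and}\qquad0<\sum_{u\in U_1}|g^\top c_u|\le\|g\|_d\le L.
\end{equation}

It remains to make $g$ orthogonal to $\spn(R)$. Using the vectors in Lemma \ref{lem:local}(ii), put
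\[
b=g-\sum_{t\in R}(g^\top c_t)a'_t.
\]
This integer vector is orthogonal to $\spn(R)$ and agrees with $g$ on $E(X)$. Hence $b\perp W$, $b^\top c_u=0$ for $u\in U_0$, and $b^\top c_u=g^\top c_u$ for $u\in U_1$. The first claim now follows from \eqref{gshort}. Finally, $\|b\|_1\le L+LK^2/\delta\le L^2K^2$. \qed

\subsection*{Proof of Theorem \ref{thm:bcbs}}

Since $C_U^\top b_w=w\ne0$, each deletion in Step 4 lowers the dimension of $\spn(F)$. There are therefore at most $K^2$ passes. Each examines at most $(2|U|+1)^L\le K^{2L}$ contrasts, which gives the bound on the number of operations.

Consider the \emph{ideal run}, in which the test $|b_w^\top\widehat\nu|\le H\eta$ is replaced by the condition $b_w\perp W$. This run is determined by $S$, and is not random. It never deletes a triad of $S$. Suppose that $\spn(F)\supsetneq W$ at some pass. Take $b$ from Theorem \ref{thm:contrast} and put $w=C_U^\top b$. Then $b_w$ is the orthogonal projection of $b$ on $\spn(F)$. Consequently $\|b_w\|\le\|b\|_1\le H$, and $b_w^\top c_t=b^\top c_t$ for all $t\in F$. So $w$ is admissible, $b_w\perp W$, and the run continues. If instead $\spn(F)=W$, every $b_w$ is a nonzero vector of $W$, and the run stops. The ideal run thus returns a basis of $W$.

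At most $K^{2L+2}$ admissible contrasts occur in the passes of the ideal run. For each of them $b_w\perp B\mu$, so
\[
b_w^\top\nu=\sum_{t\in S}(b_w^\top c_t)\gamma_t,
\]
and the multipliers are integers. If $b_w\not\perp W$, one multiplier has absolute value at least one. Conditioning on the other coefficients gives $\mathbb P(|b_w^\top\nu|\le2H\eta)\le4H\eta/\tau$. The union of these events has probability at most $4L^2K^{2L+4}\eta/\tau$, which is at most $\alpha/2$ by the assumption on $m$.

Suppose that none of them occurs and that $\|\widehat\nu-\nu\|\le\eta$. Then $|b_w^\top(\widehat\nu-\nu)|\le H\eta$ for every admissible contrast of the ideal run. Such a contrast therefore passes the actual test if and only if $b_w\perp W$. By induction on the passes, the actual and ideal runs coincide. The result follows from \eqref{noise} and Proposition \ref{prop:target}. \qed

\subsection*{Proof of Theorem \ref{thm:subset}}

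Two more lemmas are needed to count the competitors of $W$. In both, $\omega(S)\le2-\delta$.

\begin{lemma}\label{lem:dim}
For any set $A$ of pairs, the space $W_A$ of vectors in $W$ supported on $A$ has dimension at most $2|A|/3$.
\end{lemma}

\begin{proof}
For $T\subseteq S$ put $f(T)=\dim(W_A\cap\spn(T))$. Starting from $T_0=\emptyset$, let $T_i\subseteq S$ be an inclusion--minimal superset of $T_{i-1}$ with $f(T_i)>f(T_{i-1})$. Removing one triad lowers $f$ by at most one, so $f(T_i)=i$. The construction ends at $i=p=\dim W_A$. Put $A_i=A\cup E(T_i)$.

Take $x\in W_A\cap\spn(T_i)$ outside $\spn(T_{i-1})$. By minimality, every triad of $T_i\setminus T_{i-1}$ has a nonzero coefficient in $x$. The part of $x$ contributed by these triads is nonzero, as $S$ is independent, and it is supported on $A_{i-1}$. Lemma \ref{lem:count} gives
\[
3(|T_i|-|T_{i-1}|)\ge2(|A_i|-|A_{i-1}|)+3.
\]
Summing over $i$ yields $3|T_p|\ge2|E(T_p)|-2|A|+3p$. Since $2|E(T_p)|\ge3|T_p|$, we obtain $3p\le2|A|$.
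\end{proof}

\begin{lemma}\label{lem:number}
Let $Q$ be a set of $q$ triads, and let $X\subseteq S\cup Q$ have $r$ elements. There are at most $K^{36q}2^{15r}$ linearly independent sets of triads in $\spn(X)$.
\end{lemma}

\begin{proof}
The triads in $\spn(X)$ use only the pairs of $E(X)$, of which there are at most $3r$. As long as some pair lies in between one and five of the remaining triads, delete those triads. At most $15r$ triads are deleted. Let $F$ be the set that remains and $A=E(F)$. Each $e\in A$ lies in $d_e\ge6$ triads of $F$.

If $F\ne\emptyset$, we bound its rank from below by the trace inequality used for design matrices by Barak et al. (2011). Let $G$ be the $A\times A$ matrix with entries $(C_FC_F^\top)_{ef}/\sqrt{d_ed_f}$. Its diagonal entries equal one. Two distinct pairs lie in at most one common triad, so row $e$ has $2d_e$ nonzero off--diagonal entries, each with square at most $1/(6d_e)$. Hence $\tr G=|A|$ and $\tr G^2\le4|A|/3$. By the Cauchy--Schwarz inequality for the eigenvalues,
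\[
\dim\spn(F)=\operatorname{rank}G\ge\frac{(\tr G)^2}{\tr G^2}\ge\frac34|A|.
\]
Since $\spn(F)\subseteq W+\spn(Q)$ and $\spn(F)\cap W\subseteq W_A$, Lemma \ref{lem:dim} gives $\frac34|A|\le\frac23|A|+q$. Thus $|A|\le12q$.

An independent set therefore has at most $12q$ members in $F$. These can be chosen in at most $(K^3)^{12q}$ ways, and its other members in at most $2^{15r}$ ways.
\end{proof}

We now prove the theorem. Let $s=|S|$, and call a subspace $W'\ne W$ a \emph{rival} if it is spanned by triads and has dimension $s$.

\medskip\noindent\emph{Step 1: reduction to rivals.}
Suppose that $\|\widehat\nu-\nu\|\le\eta$. Then $S$ passes the test that defines $\widehat U$, so $|\widehat U|\le s$. Also $\dist(\nuc,\spn(\widehat U))\le2\eta$. If $\spn(\widehat U)=W$, then $\widehat U$ is a basis of $W$. Otherwise $\spn(\widehat U)$ is contained in a rival. To see this, first add a triad outside $W$ if $\spn(\widehat U)\subsetneq W$, and then add triads until the dimension is $s$. A triad outside $W$ exists because $s<K(K-1)/3\le\binom{K-1}2$ for $K\ge6$. It thus suffices to show that, with probability at least $1-\alpha/2$, no rival is within $2\eta$ of $\nuc$.

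\medskip\noindent\emph{Step 2: the number of rivals.}
For a rival $W'$, put $V=W+W'$ and $q=\dim V-s\ge1$. Choose a set $Q$ of $q$ triads in $W'$ that completes $S$ to a basis of $V$. Choose also $Q'\subseteq S$ with $|Q'|=q$ and $V=W'\oplus\spn(Q')$. For each pair $(Q,Q')$, fix one partition $(X,R)$ given by Lemma \ref{lem:local} with $Y=Q\cup Q'$. Then $r=|X|\le26q/\delta$.

By part (iii) of that lemma, $W'=W_1\oplus W_0$, where $W_1\subseteq\spn(X)$ and $W_0\subseteq\spn(R)$ are spanned by triads. Since $Q'\subseteq X$ and $V=W'\oplus\spn(Q')$, it follows that
\[
W_0=\spn(R),\qquad W_1\oplus\spn(Q')=\spn(X).
\]
Thus $W'$ is determined by $Q$, $Q'$ and a triad basis $U_1$ of $W_1$. There are at most $K^{6q}$ pairs $(Q,Q')$. By Lemma \ref{lem:number}, at most $K^{42q}2^{390q/\delta}$ rivals have a given value of $q$.

\medskip\noindent\emph{Step 3: the probability that one rival is close.}
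Fix a rival, and put $\nu_X=\sum_{t\in S\cap X}\gamma_tc_t$. If $\dist(\nuc,W')\le2\eta$, there are $y\in W_1$ and numbers $x_t$ such that
\[
z=\nu_X-y+\sum_{t\in R}x_tc_t
\]
has $\|z\|\le2\eta$. The vector $\nu_X-y$ is supported on $E(X)$. By Lemma \ref{lem:local}(ii), $x_t=(a'_t)^\top z$ and $\sum_t|x_t|\le2\eta K^2/\delta$. Therefore
\[
\dist(\nu_X,W_1)\le2\eta\big(1+\sqrt3K^2/\delta\big)\le\varepsilon,\qquad\text{where }\varepsilon=6\eta K^2/\delta.
\]
Let $\Pi$ be the orthogonal projection on $W_1^\perp$, and let $M=\Pi C_{Q'}$. By the Schur complement formula,
\[
\det(M^\top M)=\frac{\det(C_{U_1\cup Q'}^\top C_{U_1\cup Q'})}{\det(C_{U_1}^\top C_{U_1})}\ge3^{-r}.
\]
Indeed, the numerator is a positive integer, and the denominator is at most $3^r$ by Hadamard's inequality. Condition on the coefficients outside $Q'$. The values of $(\gamma_t)_{t\in Q'}$ for which $\|\Pi\nu_X\|\le\varepsilon$ form a set of volume at most $(2\varepsilon)^q3^{r/2}$. Their joint density is at most $\tau^{-q}$, so
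\[
\mathbb P\big(\dist(\nuc,W')\le2\eta\big)\le\big(2\varepsilon\,3^{13/\delta}/\tau\big)^q.
\]

\medskip\noindent\emph{Step 4: summation.}
By Steps 2 and 3, the probability that some rival is within $2\eta$ of $\nuc$ is at most $\sum_{q\ge1}\rho^q$, where
\[
\rho=\frac{12}{\delta}K^{44}2^{390/\delta}3^{13/\delta}\,\frac\eta\tau\le K^{44}e^{288/\delta}\,\frac\eta\tau.
\]
The assumption on $m$ gives $\rho\le\alpha/3$, so the sum is at most $\alpha/2$. Together with \eqref{noise} and Proposition \ref{prop:target}, this completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

We use the following standard bound. If an observation has one of the densities $p_1,\ldots,p_N$, the average probability that a procedure identifies the correct one is at most
\begin{equation}\label{testing}
\frac1N\int\max_xp_x.
\end{equation}
By Proposition \ref{prop:target}, a procedure that returns a minimal model identifies $W$. So \eqref{testing} applies to any family of sets $S$ with distinct spans and overlap less than two.

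\medskip\noindent\emph{Part (i), Step 1: the family.}
Let $h_i=\{i,i+1,i+2\}$. A \emph{group} is specified by a base triad and a fourth item, its apex. Its three triads join the apex to two items of the base, and its three \emph{own pairs} join the apex to one item of the base. We use two kinds of groups.
\begin{itemize}
\item For $i=1,\ldots,3k-3$, the $i$th \emph{link} has base $h_i$ and apex $i+3$. Its triads $\{i,i+1,i+3\}$ and $\{i,i+2,i+3\}$ are called link triads. Its third triad is $h_{i+1}$.
\item For each of the disjoint bases $h_1,h_4,\ldots,h_{3k-2}$ and each apex in $\{3k+1,\ldots,4k\}$ there is a \emph{switch}. There are $n$ switches. Denote the three vectors of switch $g$ by $c_{g1},c_{g2},c_{g3}$, with signs as in \eqref{tetra}, so that they sum to the vector of the base. The signs do not affect the law of the coefficients, which is symmetric.
\end{itemize}
For $x\in\{1,2,3\}^n$, let $S_x$ contain all link triads and, for each switch $g$, the two triads other than number $x_g$. Then $s=|S_x|=2k^2+6k-6$, and $2\le s\le8k^2$.

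Order the groups with the links first, by increasing $i$. Different groups have disjoint sets of own pairs. One triad of a group covers two of its own pairs, and two triads cover all three. So a nonempty $T\subseteq S_x$ covers at least $3|T|/2$ own pairs of the groups it meets. In the first of these groups it also covers a pair of the base, which is not an own pair of that or any later group. Hence $|E(T)|\ge3|T|/2+1$, and
\[
\omega(S_x)\le2-\frac4{3s+2}\le2-\frac1s\le2-\frac1{8k^2}.
\]

Let $\mathcal B$ consist of $c_{h_1}$, the link triads, and $c_{g1},c_{g2}$ for all $g$. These $s+1$ vectors are independent, as one sees by examining the own pairs of the last group involved in a vanishing combination. By \eqref{tetra}, each $c_{h_i}-c_{h_1}$ is a combination of link triads with coefficients in $\{0,\pm1\}$. It follows that $S_x\cup\{h_1\}$ spans $\spn(\mathcal B)$ for every $x$. If $x\ne x'$ and $\spn(S_x)=\spn(S_{x'})$, this space contains all three triads of some switch. It then contains the base of that switch, hence $h_1$, and so has dimension $s+1$. This is impossible, so the $3^n$ spans are distinct.

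\medskip\noindent\emph{Step 2: coordinates.}
Let $\gamma_{gj}$ be the coefficient of $c_{gj}$, with $\gamma_{gx_g}=0$. The coordinates of $\nu$ in the basis $\mathcal B$ are as follows.
\begin{itemize}
\item On $(c_{g1},c_{g2})$ they are $z_g=(\gamma_{g1}-\gamma_{g3},\,\gamma_{g2}-\gamma_{g3})$.
\item On a link triad $l$ the coordinate is $y_l=\gamma_l+\sum_g\xi_{lg}\gamma_{g3}$, for fixed $\xi_{lg}\in\{0,\pm1\}$.
\item On $c_{h_1}$ it is $\theta=\sum_g\gamma_{g3}$, and $|\theta|\le3n\tau$.
\end{itemize}
Given $x$, the vector $z_g$ determines $\gamma_{g3}$. Split the normal error vector into its component along the regressor of $\theta$, which has squared length $3m$, and an independent remainder. The data are then a function of this remainder, whose law is free of $x$, and of $(z,y,u)$, where $u$ is $\theta$ plus an independent $\mathcal N(0,\sigma^2/(3m))$ variable. We may therefore assume that $(z,y,u)$ is observed. Under $S_x$ its density is
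\[
p_x(z,y,u)=\prod_gf_{x_g}(z_g)\cdot\prod_lp_x(y_l\mid z)\cdot p_x(u\mid z).
\]

\medskip\noindent\emph{Step 3: bounding the three factors.}
Let $I=[-3\tau,-\tau]\cup[\tau,3\tau]$. The density $f_j$ is uniform on a region of area $16\tau^2$, defined by requiring two of the numbers $z_{g1}$, $-z_{g2}$, $z_{g2}-z_{g1}$ to lie in $I$. The three values of $j$ correspond to the three choices of two numbers. Any two of the regions intersect in the set where all three numbers lie in $I$. As the numbers sum to zero, this happens when two of them have the same sign, absolute values at least $\tau$, and sum at most $3\tau$ in absolute value. That set consists of six triangles of area $\tau^2/2$. The union of the regions thus has area $(48-2\cdot3)\tau^2$, and $\int\max_jf_j=42/16$.

Next, $p_x(y_l\mid z)\le(4\tau)^{-1}\mathbb I(|y_l|\le3(n+1)\tau)$. This bound is free of $x$ and $z$, and its integral is at most $2n+2$. There are fewer than $6k$ link triads.

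Finally, let $\varphi$ be the $\mathcal N(0,\sigma^2/(3m))$ density. Then $p_x(u\mid z)\le\sup_{|\theta|\le3n\tau}\varphi(u-\theta)$, whose integral is $1+6n\tau\varphi(0)\le1+5n\tau\sqrt m/\sigma$.

Substituting in \eqref{testing} with $N=3^n$, and noting that $42/(16\cdot3)=7/8$, proves part (i).

\medskip\noindent\emph{Part (ii).}
Take $N=\lfloor K/3\rfloor$ triads with no common items, and let $S_x$ omit the $x$th. The $N$ least squares coefficients are sufficient and independent. With $v=\sigma^2/(3m)$, the $x$th is $\mathcal N(0,v)$ and the others are $\mathcal N(0,\tau^2+v)$. Their joint density is at most $(1+\tau^2/v)^{1/2}$ times that of $N$ independent $\mathcal N(0,\tau^2+v)$ variables. The claim follows from \eqref{testing}. \qed

\subsection*{Proof of Theorem \ref{thm:main}}

The upper bound is Theorem \ref{thm:subset} with $\alpha=1/3$. For the lower bound, both coefficient distributions in Theorem \ref{thm:lower} satisfy Assumption \ref{ass}. Part (ii) gives $1+3m^*\ge\frac49\lfloor K/3\rfloor^2$, so $\log m^*\ge\log K$ for large $K$.

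Next let $k=\lfloor\delta^{-1/2}/4\rfloor$. Since $\delta\ge K^{-2}$, we have $4k\le K$. If $k\ge1$, then $1/(8k^2)\ge\delta$, and part (i) gives
\[
1+5k^2\sqrt{m^*}\ge\tfrac23(8/7)^{k^2}(2k^2+2)^{-6k}.
\]
Hence there are absolute constants $c,\delta_0>0$ such that $\log m^*\ge c/\delta$ whenever $\delta\le\delta_0$. For $\delta>\delta_0$ we have $\log m^*\ge\log K\ge\delta_0/\delta$. Averaging the bound in terms of $\log K$ and the bound in terms of $1/\delta$ completes the proof. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barak B, Dvir Z, Wigderson A, Yehudayoff A (2011). Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. \emph{ACM Symposium on Theory of Computing}.
\item Berinde R, Gilbert AC, Indyk P, Karloff H, Strauss MJ (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton Conference on Communication, Control, and Computing}.
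\item Bresler G, Guo C, Polyanskiy Y (2024). Thresholds for reconstruction of random hypergraphs from graph projections. \emph{Conference on Learning Theory}, 632--647.
\item Bresler G, Guo C, Polyanskiy Y, Yao A (2025). Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988.
\item Colbourn CJ (1984). The complexity of completing partial Latin squares. \emph{Discrete Applied Mathematics}, 8, 25--30.
\item Gamarnik D, K{\i}z{\i}lda\u{g} EC, Zadik I (2021). Inference in high--dimensional linear regression via lattice basis reduction and integer relation detection. \emph{IEEE Transactions on Information Theory}, 67.
\item Hoppe J, Schaub MT (2023). Representing edge flows on graphs via sparse cell complexes. arXiv:2309.01632.
\item Jiang X, Lim LH, Yao Y, Ye Y (2011). Statistical ranking and combinatorial Hodge theory. \emph{Mathematical Programming}, 127, 203--244.
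\item Kuppinger P, Durisi G, B\"olcskei H (2010). Where is randomness needed to break the square--root bottleneck? arXiv:1004.3878.
\item Luby M, Mitzenmacher M (2005). Verification--based decoding for packet--based low--density parity--check codes. \emph{IEEE Transactions on Information Theory}, 51, 120--127.
\item Okahara H, Nakagawa T, Sugasawa S (2026). The covariate--assisted Bayesian intransitive Bradley--Terry model via combinatorial Hodge theory. arXiv:2601.07158.
\item Saari DG (2014). A new way to analyze paired comparison rules. \emph{Mathematics of Operations Research}, 39, 647--655.
\item Sarvotham S, Baron D, Baraniuk RG (2006). Sudocodes: fast measurement and reconstruction of sparse signals. \emph{IEEE International Symposium on Information Theory}.
\item Singh R, Davidov O (2024). Modeling cyclicality and intransitivity in paired comparisons data. arXiv preprint, first posted June 2024.
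\item Singh R, Davidov O (2026). Testing for lack of fit in paired comparison data. arXiv:2604.00426.
\item Sipser M, Spielman DA (1996). Expander codes. \emph{IEEE Transactions on Information Theory}, 42, 1710--1722.
\item Spielman DA, Teng SH (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51, 385--463.
\end{list}

\end{document}
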